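\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\te}{\hat\theta}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1}}.}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Distributed Estimation under Nonlinear Dynamics:\\ Centralized Regret with Vanishing Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ agents takes partial, noisy measurements of a moving target. The target follows known nonexpansive dynamics, possibly nonlinear and nonsmooth, up to an arbitrary disturbance. We ask whether the network can still divide the noise variance by $n$, and at what cost in communication. The natural consensus+innovation update cannot: on every network and for every step size, its worst-case regret is at least of the order of a lone agent's. We construct a gossip algorithm whose regret matches the minimax rate of a fusion center, up to a lower-order network term. It needs only evaluations of the dynamics, and the fraction of rounds in which it communicates vanishes with the disturbance. Without disturbance, polylogarithmically many rounds suffice over the whole horizon. The hypotheses on the dynamics are needed for this. If the flow is only uniformly Lipschitz, or is an unknown rotation, the same accuracy requires communication almost linear in the horizon.
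\end{abstract}

\section{Introduction}

The statistical reason to network $n$ sensors is that averaging divides the noise variance by $n$. For a fixed parameter, consensus+innovation updates deliver this \emph{linear speedup} \cite{KM}. It also costs little communication, because an agent can add up a long stretch of its observations and transmit only the sum. Known linear dynamics change nothing essential: under Gaussian noise, a stretch of data still has a sufficient statistic of the dimension of the state.

Online optimization offers a way to treat targets that follow no model exactly. Shahrampour, Rakhlin and Jadbabaie \cite{SRJ} analyzed a consensus+innovation update against an arbitrary trajectory. They obtained dynamic regret of order $(C_T/T)^{1/3}$, where $C_T$ is the sum of the squared steps of the target. They closed with two questions: how to exploit known dynamics, including nonlinear ones, and how to dispense with prior knowledge of $C_T$.

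Nonlinear dynamics undermine both uses of averaging. Across agents, a nonlinear map can turn independent noises into a common bias. Across time, observations can no longer be added, because the transformation that relates them depends on the unknown state. The goal of this paper is to recover both the speedup and the low communication cost for \emph{all} nonexpansive dynamics on $\R^d$, with no smoothness assumption.

Let $v$ bound the mean squared deviation of the target from the model per round, and let $\sigma^2$ be the noise level. Our main contribution (Theorem~\ref{thm:main}) is a gossip algorithm that, for well-conditioned observations, has regret
\begin{align*}
O\Big(\Big(\frac{d\sigma^2}{n}\Big)^{2/3}v^{1/3}+r_0^2\,v\Big).
\end{align*}
Here $r_0$ is $d^2$ times the mixing time of the network, up to logarithms. The leading term is minimax optimal, even for a fusion center with identity dynamics. The algorithm communicates in at most a fraction $r_0(nv/d\sigma^2)^{1/3}$ of the rounds, which is optimal among fixed schedules up to the factor $r_0$ (Theorem~\ref{thm:lower}). At a logarithmic cost in regret, the path-length need not be known (Corollary~\ref{cor:adapt}).

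Two negative results explain why this is not automatic. Inserting the dynamics into the update of \cite{SRJ} yields no speedup at all (Theorem~\ref{thm:naive}). And just outside our hypotheses, the communication required by any protocol grows exponentially (Theorem~\ref{thm:hard}).

The main idea is that a nonexpansive map can distort a finite-difference measurement only by moving the probing points closer to the target. Distance to the target is a finite resource. If the probes are recentered in the right way, the distortions telescope, however irregular the dynamics are.

\subsection*{Related Work}

Hall and Willett \cite{HW} measured path-length relative to a nonexpansive model for a single learner. An unfinished fragment in the arXiv source of \cite{SRJ} proposes the same class for networks, without a result. Shahrampour and Jadbabaie \cite{SJ} treated networks with known \emph{linear} nonexpansive dynamics. Dogariu, Brahmbhatt and Hazan \cite{DBH} study centralized prediction of unknown nonexpansive systems, where communication plays no role.

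Distributed nonlinear filtering is surveyed in \cite{survey}. The stability theory of consensus extended Kalman filters is local and assumes smoothness \cite{BC}. Some distributed particle filters run consensus on the log-likelihoods of common particles \cite{FRG}, as we do. We are not aware of a minimax or communication guarantee for either family under nonsmooth dynamics. For static problems, mini-batching is the standard way to save communication \cite{DGSX}, and bias is known to defeat the averaging of local estimators \cite{SSZ}.

Two simple schemes show what is easy in our setting. On a fixed graph, the agents can pipeline all observations through a spanning tree and run a centralized filter. This attains the centralized rate, but it communicates in every round. Alternatively, they can gossip only every $h$-th observation, which multiplies the noise variance by $h$. Our algorithm pays neither price, and it also works on time-varying graphs.

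Several ingredients are borrowed. Symmetric probes and their propagated mean come from divided-difference and unscented filters \cite{NPR,JU}. Our rule for choosing a scale is a form of Lepski's method \cite{Lep}, and the tail bound in Lemma~\ref{lem:scale} uses an argument of Pinelis \cite{Pin}. The information bound behind Theorem~\ref{thm:hard} follows the approach of \cite{Sha,BGMNW} to sparse mean detection.

\subsection*{Organization}

Section~\ref{sec:form} sets up the problem and describes the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} lists what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:form}

\subsection{Nomenclature}

\begin{center}
\begin{tabular}{|c||l|}
\hline
$\|\cdot\|$ & Euclidean norm of a vector, spectral norm of a matrix\\ \hline
$e_k$, $\mathbf 1$ & The $k$-th coordinate vector, the vector of ones\\ \hline
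$\lambda_{\min},\lambda_{\max},\kappa$ & Extreme eigenvalues and condition number of the matrix $H$ below\\ \hline
$x\lesssim y$ & $x$ is at most a universal constant times $y$\\ \hline
\end{tabular}
\end{center}

\subsection{Observation Model and Regret Definition}

Fix a horizon $T\ge2$. The target and the observations of agent $i\in\{1,\dots,n\}$ obey
\begin{align*}
\theta_{t+1}=f_t(\theta_t)+\xi_t,\qquad y_{i,t}=H_i\theta_t+w_{i,t},\qquad 0\le t<T.
\end{align*}
The disturbances $\xi_t\in\R^d$ are arbitrary, deterministic and unknown. The \emph{path-length} is
\begin{align*}
C_T:=\sum_{t<T}\|\xi_t\|^2 .
\end{align*}
Identity maps $f_t$ give the problem of \cite{SRJ}. As there, $\theta_0$ is known unless we say otherwise.

\begin{assumption}\label{A1}
The agents can evaluate the maps $f_t:\R^d\to\R^d$, and $\|f_t(x)-f_t(x')\|\le\|x-x'\|$ for all $x,x'$.
\end{assumption}

\begin{assumption}\label{A2}
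The matrix $H=\frac1n\sum_iH_i^\top H_i$ is invertible. The noises are independent, and $\E\exp(a^\top w_{i,t})\le\exp(\sigma^2\|a\|^2/2)$ for all $a$.
\end{assumption}

We write $F_{s,t}=f_{t-1}\circ\dots\circ f_s$ for the flow, with $F_{s,s}$ the identity. Subtracting the known trajectory $F_{0,t}(\theta_0)$, we may assume that $f_t(0)=0$ and $\theta_0=0$. The algorithm takes a number $B>0$ with $\|\theta_t\|\le B$ for all $t$. If $C_T\le vT$, then $B=T\sqrt v$ will do.

Agent $i$ announces an estimate $\te_{i,t}$ before the observations of round $t$ are made. With the network loss $\ell_t(\theta)=\frac1n\sum_i\E\|y_{i,t}-H_i\theta\|^2$, the regret is
\begin{align*}
\Reg_T:=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\E\big[\ell_t(\te_{i,t})-\ell_t(\theta_t)\big]
=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\E\big\|H^{1/2}(\te_{i,t}-\theta_t)\big\|^2 .
\end{align*}
This is the regret of \cite{SRJ} divided by $n$. A fusion center could form
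\begin{align*}
\bar y_t:=\frac1n\sum_{i=1}^nH^{-1}H_i^\top y_{i,t}=\theta_t+\bar w_t .
\end{align*}
Since $n^{-2}\sum_i\|H_iH^{-1}a\|^2=a^\top H^{-1}a/n$, the noise $\bar w_t$ satisfies the bound in Assumption~\ref{A2} with $\sigma^2$ replaced by
\begin{align*}
\bs^2:=\frac{\sigma^2}{n\lambda_{\min}} .
\end{align*}

\subsection{Network Model and Estimation Update}

In a \emph{communication round}, every agent sends one vector of $\R^d$ and receives the average of its neighbors' vectors, weighted by a matrix $P_t$.

\begin{assumption}\label{A3}
Each $P_t$ is doubly stochastic, and $\|P_t-\frac1n\mathbf 1\mathbf 1^\top\|\le1-\gamma$ for some $\gamma>0$.
\end{assumption}

Put $\Gamma=\gamma^{-1/2}$ if $P_t$ is a fixed symmetric matrix, and $\Gamma=\gamma^{-1}$ otherwise. The agents know $n$, $H$, $\sigma$, $\gamma$ and $T$. Our algorithm, the \emph{probe filter}, divides time into epochs and each epoch into blocks. The number of blocks per epoch and the number of scales are
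\begin{align*}
K=(256d)^2,\qquad J=\lceil\log_2(2T)\rceil .
\end{align*}

\paragraph{One block.}
Consider the rounds $s,\dots,s+\tau-1$, a center $\mu\in\R^d$ and a radius $\rho>0$. The $2d$ \emph{probes} are $x_k^\pm=\mu\pm\rho e_k$. With the misfit $\Phi(x)=\frac1\tau\sum_{t=s}^{s+\tau-1}\|F_{s,t}(x)-\bar y_t\|^2$, define the \emph{reading} and the next center by
\begin{align}\label{eq:block}
o=\mu+\sum_{k=1}^d\frac{\Phi(x_k^-)-\Phi(x_k^+)}{4\rho}\,e_k,\qquad
\mu'=\frac1{2d}\sum_{k,\pm}F_{s,s+\tau}(x_k^\pm).
\end{align}
Expanding the squares gives
\begin{align}\label{eq:affine}
e_k^\top o=\frac1\tau\sum_t g_{k,t}^\top\bar y_t+(\text{a term free of }\bar y),\qquad
g_{k,t}=\frac{F_{s,t}(x_k^+)-F_{s,t}(x_k^-)}{2\rho},
\end{align}
and $\|g_{k,t}\|\le1$. For identity dynamics, the reading is the mean of $\bar y_t$ over the block.

\paragraph{Merging.}
Given points $z_0,\dots,z_J$ and radii $\delta_j=2^j\delta_0$, set $z'_J=z_J$. For $j=J-1,\dots,0$, let $z_j'$ be the projection of $z_j$ onto the ball of radius $3\delta_j$ around $z'_{j+1}$. Define $\mathrm{Merge}(z_0,\dots,z_J)=z_0'$.

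\paragraph{One epoch.}
An epoch starts at a time $s$ with an estimate $p$ of $\theta_s$. It has length $r=K\tau$, and its blocks start at the times $s_l=s+(l-1)\tau$. Let
\begin{align*}
\delta_j=2^j\Big(\sqrt{d\bs^2/r}+B/T\Big).
\end{align*}
For each scale $j\in\{0,\dots,J-1\}$, do the following.
\begin{enumerate}
\item Starting from the center $\mu_1=p$, apply \eqref{eq:block} to the $K$ blocks in turn, with $\rho=\delta_j/(16d)$. This gives centers $\mu_2,\dots,\mu_{K+1}$ and readings $o_1,\dots,o_K$.
\item Average the readings along the flow:
\begin{align}\label{eq:avg}
u_1=p,\qquad u_{l+1}=F_{s_l,s_{l+1}}\Big(\frac{l-1}{l}u_l+\frac1l o_l\Big),\qquad z_j=u_{K+1}.
\end{align}
\end{enumerate}
Set $z_J=0$. The estimate of $\theta_{s+r}$ passed to the next epoch is $p'=\mathrm{Merge}(z_0,\dots,z_J)$.

\paragraph{Communication.}
All probes of an epoch are determined by $p$. By \eqref{eq:affine}, the data enter only through the network averages of the $dKJ$ numbers
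\begin{align*}
\frac1\tau\sum_tg_{k,t}^\top H^{-1}H_i^\top y_{i,t}.
\end{align*}
Each agent clips its numbers to $[-Y,Y]$, where $Y=\kappa nB+n^2T^3\bs\sqrt d$, and rounds them to multiples of $q=\delta_0/(4\sqrt d)$. The agents gossip these numbers, $d$ at a time, and round the results to multiples of $q/n$.

\begin{lemma}\label{lem:gossip}
There is a multiple $r_0$ of $K$ with
\begin{align*}
r_0\lesssim d^2\,\Gamma\log^2(nd\kappa T)
\end{align*}
such that, in $r_0$ communication rounds, every agent obtains exactly the averages of all the clipped and rounded numbers of an epoch. Clipping increases the mean squared error of any output of the filter by $\lesssim(B^2+d\bs^2)/T^3$.
\end{lemma}

\paragraph{Output.}
The epochs start at times $0=t_0<t_1<\cdots$, and their lengths are multiples of $r_0$. Let $p_m$ be the estimate of $\theta_{t_m}$, with $p_0=0$. The data of epoch $m$ are gossiped during epoch $m+1$, so $p_m$ is available by the end of epoch $m$. Throughout epoch $m+1$, every agent announces
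\begin{align*}
\te_t=F_{t_m,t}(p_m).
\end{align*}
In epoch $0$ it announces $0$. All agents hold the same estimates, and each evaluates the dynamics $O(d\log T)$ times per round on average.

\section{Main Results}\label{sec:main}

We first show that the obvious algorithm fails. We then analyze the probe filter and examine its optimality.

\subsection{Loss of Speedup for Consensus+Innovation}

The direct way to use the dynamics in the update of \cite{SRJ} is
\begin{align}\label{eq:naive}
\te_{i,t+1}=f_t\Big(\sum_j[P_t]_{ij}\te_{j,t}+\alpha H_i^\top(y_{i,t}-H_i\te_{i,t})\Big),\qquad\te_{i,0}=\theta_0 .
\end{align}
For all lower bounds we use the \emph{standard model}, in which $H_i=I_d$ and $w_{i,t}\sim\mathcal N(0,\sigma^2I_d)$.

\begin{theorem}\label{thm:naive}
In the standard model with $d\ge3$ and $v>0$, there are a nonexpansive map $f_t=f$ and a trajectory with $C_T=vT$ such that, for every $n$, all doubly stochastic $P_t$ and every $\alpha\in[0,1]$, the update \eqref{eq:naive} has
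\begin{align*}
\Reg_T\gtrsim\min\big\{(d\sigma^2)^{2/3}v^{1/3},\ vT^2\big\}.
\end{align*}
\end{theorem}

The bound does not depend on $n$, and it holds even on the complete graph. The map $f$ sends the noise of every agent in the same direction, after which averaging cannot remove it.

\subsection{Error Process and Stability}

In this subsection the numbers are rounded but not clipped, since Lemma~\ref{lem:gossip} accounts for clipping. The \emph{drift} of a block or an epoch is the sum of $\|\xi_t\|$ over its rounds.

The first lemma is the key step. A single quantity $D$ bounds the bias of the reading and is subtracted from the squared error of the center.

\begin{lemma}\label{lem:block}
Consider a block with drift $\Delta$, and let $\zeta\in\R^d$ have the coordinates $\frac1\tau\sum_tg_{k,t}^\top\bar w_t$. There is a number $D\ge0$ such that the unrounded reading and the next center satisfy
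\begin{align}
\|o-\theta_s-\zeta\|&\le\frac{dD}{2\rho}+\sqrt d\,\Delta,\label{eq:bias}\\
\|\mu'-\theta_{s+\tau}\|&\le\big(\|\mu-\theta_s\|^2+\rho^2-D\big)^{1/2}+\Delta.\label{eq:center}
\end{align}
\end{lemma}

An individual reading may be useless, for instance when the center sits on a fold of the dynamics. By \eqref{eq:center}, this cannot happen in many blocks. The average reading is therefore accurate at every scale that is not too small.

\begin{lemma}\label{lem:scale}
Consider an epoch with drift $\Delta$. For each $j<J$ there is a random variable $N_j$, with $\Pr(N_j>x\delta_0)\le2e^{-x^2/8}$ for all $x\ge0$, such that
\begin{align*}
\|p-\theta_s\|+\Delta\le16\delta_j\quad\Longrightarrow\quad\|z_j-\theta_{s+r}\|\le\delta_j/4+3\Delta+N_j .
\end{align*}
\end{lemma}

The agents do not know which scales are large enough. Merging removes the need to know.

\begin{lemma}\label{lem:merge}
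Let $0\le k\le J$ and $\beta\ge0$. If $\|z_j-\theta\|\le\delta_j/2+\beta$ for all $j\ge k$, then
\begin{align*}
\|\mathrm{Merge}(z_0,\dots,z_J)-\theta\|\le4\delta_k+16\beta .
\end{align*}
\end{lemma}

Together, these lemmas give a globally stable error recursion.

\begin{lemma}\label{lem:epoch}
In an epoch with drift $\Delta$,
\begin{align}\label{eq:rec}
\|p'-\theta_{s+r}\|\le\tfrac12\|p-\theta_s\|+49\Delta+Z,
\end{align}
where $Z\ge0$ satisfies $\Pr\big(Z>(4+16x)\delta_0\big)\lesssim e^{-x^2/8}$ for all $x\ge0$. In particular, $\E Z^2\lesssim\delta_0^2$.
\end{lemma}

\subsection{Regret in Terms of the Path-Length}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $C_T\le vT$ with $v>0$. Run the probe filter with $B=T\sqrt v$ and epochs of a common length $r$ that is a multiple of $r_0$. It uses at most $r_0T/r$ communication rounds, and
\begin{align}\label{eq:main}
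\Reg_T\lesssim\lambda_{\max}\Big(\frac{d\bs^2}{r}+r^2v\Big).
\end{align}
In particular, if $r$ is the least positive multiple of $r_0$ that is at least $r_*:=(d\bs^2/v)^{1/3}$, then
\begin{align*}
\Reg_T\lesssim\lambda_{\max}\Big[\Big(\frac{d\sigma^2}{n\lambda_{\min}}\Big)^{2/3}v^{1/3}+r_0^2\,v\Big].
\end{align*}
\end{theorem}

The leading term involves neither the dynamics nor the topology, and it has no logarithm. The next theorem shows that this term and the amount of communication are needed already for identity dynamics.

\begin{theorem}\label{thm:lower}
Consider the standard model with identity dynamics, and an integer $1\le r\le T$. In each of the following cases, some trajectory with $C_T\le vT$ forces $\Reg_T\gtrsim r^2v$.
\begin{enumerate}
\item[(a)] $r^3v\le d\sigma^2/n$, and the algorithm is arbitrary. It may be a fusion center.
\item[(b)] $r^3v\le d\sigma^2$, and the algorithm communicates only in a fixed set of at most $T/(4r)$ rounds. Its messages may have any size.
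\end{enumerate}
\end{theorem}

By (a), the probe filter is minimax optimal in the standard model, up to a universal constant, whenever $r_0\le r_*\le T$. Now apply (b) with $r$ a large constant multiple of $r_*$. For large $n$ and $T/r_*$, any fixed schedule that attains this rate has $\Omega(T/r_*)$ communication rounds. The probe filter has at most $r_0T/r_*$.

\subsection{Tuning the Epoch Length}

If the model is exact, the epochs can grow geometrically.

\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{A1}--\ref{A3} hold. Suppose that $C_T=0$, and that $\theta_0$ is known only to lie within distance $B$ of a given point. With epoch lengths $2^mr_0$, the probe filter uses $O(r_0\log T)$ communication rounds in total, and
\begin{align*}
\E\|\te_t-\theta_t\|^2\lesssim\frac{d\bs^2}{t}+\frac{r_0^2B^2}{t^2},\qquad1\le t\le T .
\end{align*}
If the agents can broadcast, each needs to send only $O(d^3\log^3(nd\kappa T))$ bits in total.
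\end{corollary}

If the path-length is unknown, several epoch lengths can share the links.

\begin{corollary}\label{cor:adapt}
Under Assumptions~\ref{A1}--\ref{A3}, there is an algorithm that knows $B$ but not $C_T$, gossips at most one vector of $\R^d$ per round, and satisfies
\begin{align*}
\Reg_T\lesssim\lambda_{\max}\Big[(d\bs^2\log T)^{2/3}\Big(\frac{C_T}{T}\Big)^{1/3}+\frac{r_0^2C_T+d\bs^2\log T}{T}+\frac{B^2}{T^2}\Big].
\end{align*}
\end{corollary}

\subsection{The Role of the Assumption on the Dynamics}

One might expect any stable dynamics to allow the same savings. We show that this is false, even in the most permissive communication model. In a \emph{blackboard protocol}, the agents first see all their own data. They then take turns writing bits that everyone can read, in an order determined by the bits already written. Randomization is allowed.

\begin{theorem}\label{thm:hard}
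Consider the standard model with $n\ge2$, $C_T=0$, an unknown initial state with $\|\theta_0\|\le\sigma/\sqrt T$, and $T\ge4$ a power of two. The conclusion below holds in each of two settings:
\begin{enumerate}
\item[(i)] $d\ge A\log T$ for a universal constant $A$, and the dynamics are certain known maps whose flows $F_{s,t}$ are all $\sqrt5$-Lipschitz;
\item[(ii)] $d=2$, and $f_t=f$ is a rotation by an unknown multiple of $4\pi/T$.
\end{enumerate}
A fusion center can achieve $\E\|\te_T-\theta_T\|^2\lesssim\sigma^2\log T/(nT)$. In contrast, for every blackboard protocol with at most $nQ$ bits in total, where $Q\ge1$, and every agent $i$, some admissible trajectory has
\begin{align*}
\E\|\te_{i,T}-\theta_T\|^2\gtrsim\sigma^2\min\Big\{\frac1{nQ},\ \frac1{T\log n}\Big\}.
\end{align*}
\end{theorem}

For a concrete comparison, take $n=T$ large and $d$ of order $\log T$, and ask for error $O(\sigma^2\log T/(nT))$.
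\begin{itemize}
\item For all known nonexpansive dynamics, $O(\log^6T)$ bits per agent suffice, by Corollary~\ref{cor:exact}.
\item In either setting of Theorem~\ref{thm:hard}, $\Omega(T/\log T)$ bits per agent are necessary on average.
\end{itemize}

\section{Concluding Remarks}\label{sec:conc}

Known nonexpansive dynamics are no harder for a network than identity dynamics. This holds up to a constant in the leading term of the regret, and up to the factor $r_0$ in communication. The statement fails for the direct consensus+innovation update. Its communication part fails for every protocol if the dynamics are unknown or only uniformly Lipschitz.

Several questions remain. We have not optimized the numerical constants, which are large. We do not know whether the factor $d^2$ in $r_0$ is needed, and the dependence on an ill-conditioned $H$ may be improvable. Finally, our results leave open what happens to flows whose Lipschitz constant lies between $1$ and $\sqrt5$.

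\section{Appendix : Proofs}\label{sec:proofs}

\pf{Lemma~\ref{lem:gossip}}
In $h$ rounds, gossip multiplies the Euclidean distance to the average by at most $(1-\gamma)^h$. For a fixed symmetric matrix, Chebyshev acceleration improves this factor to $2(1+\sqrt\gamma)^{-h}$ (see, e.g., \cite{SBBLM}). The initial distance is at most $\sqrt n(Y+q)$. The true average is a multiple of $q/n$, so rounding recovers it once the distance is below $q/(2n)$.

Only epochs with $r\le T$ are ever processed. For these, $\delta_0\ge\bs\sqrt{d/T}+B/T$, and so $Y/q\le4\sqrt d\,(\kappa nT+n^2T^4)$. Hence $h\lesssim\Gamma\log(nd\kappa T)$ rounds suffice for $d$ numbers. Take $r_0=KJh$.

Since $H_i^\top H_i\preceq nH$, we have
\begin{align*}
\|H^{-1}H_i^\top H_i\theta_t\|\le\kappa nB,\qquad\E\|H^{-1}H_i^\top w_{i,t}\|^2\le dn^2\bs^2 .
\end{align*}
By Markov's inequality and a union bound, with probability at least $1-T^{-5}$ all the vectors $H^{-1}H_i^\top y_{i,t}$ have norm at most $Y$. In that case nothing is clipped. In every case, $z_J=0$ implies $\|p'\|\le3\delta_J\lesssim B+T\bs\sqrt d$. The outputs obey the same bound because $F_{s,t}(0)=0$. The exceptional event therefore contributes $\lesssim T^{-5}(B^2+T^2d\bs^2)$.\done

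\pf{Theorem~\ref{thm:naive}}
Take
\begin{align*}
f(x)=\big(x_1,\ (x_2^2+\dots+x_d^2)^{1/2},\ 0,\dots,0\big),\qquad\theta_t=t\sqrt v\,e_1 .
\end{align*}
The map is nonexpansive, and $\xi_t=\sqrt v\,e_1$. Let $a_t$ and $b_t$ be the first two coordinates of $\frac1n\sum_i\E[\te_{i,t}-\theta_t]$. By Jensen's inequality, $\Reg_T\ge\frac1T\sum_t(a_t^2+b_t^2)$.

The first coordinate evolves linearly, and double stochasticity gives $a_{t+1}=(1-\alpha)a_t-\sqrt v$.

Coordinates $3,\dots,d$ of every estimate are zero. Hence the second coordinate of $\te_{i,t+1}$ is the norm of the planar vector $(X_i,\alpha\|w'_{i,t}\|)$. Here $X_i$ is the second coordinate of the argument of $f$ in \eqref{eq:naive}, and $w'_{i,t}$ consists of the last $d-2$ coordinates of the noise. We have $\frac1n\sum_i\E X_i=(1-\alpha)b_t$ and $\E\|w'_{i,t}\|\ge\sigma\sqrt{2(d-2)/\pi}$. Convexity of the norm gives
\begin{align*}
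b_{t+1}^2\ge(1-\alpha)^2b_t^2+\tfrac2\pi(d-2)\alpha^2\sigma^2 .
\end{align*}

Put $h=\min\{T,1/\alpha\}$. For $t\ge T/2$, the two recursions yield $a_t^2\gtrsim vh^2$ and $b_t^2\gtrsim d\sigma^2\alpha^2h$. If $\alpha\le1/T$, the regret is $\gtrsim vT^2$. Otherwise it is $\gtrsim v/\alpha^2+d\sigma^2\alpha\gtrsim(d\sigma^2)^{2/3}v^{1/3}$.\done

\pf{Lemma~\ref{lem:block}}
Let $\theta_t^\circ=F_{s,t}(\theta_s)$, so that $\|\theta_t-\theta^\circ_t\|\le\Delta$ for $s\le t\le s+\tau$. For every $x$, the distance $\|F_{s,t}(x)-\theta_t^\circ\|$ is nonincreasing in $t$. Define
\begin{align*}
D(x)=\|x-\theta_s\|^2-\|F_{s,s+\tau}(x)-\theta^\circ_{s+\tau}\|^2\ge0,\qquad D=\frac1{2d}\sum_{k,\pm}D(x_k^\pm).
\end{align*}
Let $\Phi^\circ$ and $o^\circ$ be the misfit and the reading computed with $\theta_t^\circ$ in place of $\bar y_t$. Monotonicity gives
\begin{align*}
\|x-\theta_s\|^2-D(x)\le\Phi^\circ(x)\le\|x-\theta_s\|^2 .
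\end{align*}
The central difference of the quadratic is exact:
\begin{align*}
\|x_k^--\theta_s\|^2-\|x_k^+-\theta_s\|^2=4\rho\,e_k^\top(\theta_s-\mu).
\end{align*}
Hence $|e_k^\top(o^\circ-\theta_s)|\le\big(D(x_k^+)+D(x_k^-)\big)/(4\rho)$. Summing over $k$ gives $\|o^\circ-\theta_s\|\le dD/(2\rho)$. By \eqref{eq:affine}, the $k$-th coordinate of $o-o^\circ-\zeta$ is $\frac1\tau\sum_tg_{k,t}^\top(\theta_t-\theta_t^\circ)$, whose absolute value is at most $\Delta$. This proves \eqref{eq:bias}.

By convexity,
\begin{align*}
\|\mu'-\theta^\circ_{s+\tau}\|^2\le\frac1{2d}\sum_{k,\pm}\big(\|x_k^\pm-\theta_s\|^2-D(x_k^\pm)\big)=\|\mu-\theta_s\|^2+\rho^2-D,
\end{align*}
which proves \eqref{eq:center}.\done

\pf{Lemma~\ref{lem:scale}}
Fix $j$, and let $D_l$, $\Delta_l$ and $\zeta_l$ be the quantities of Lemma~\ref{lem:block} for block $l$. Note that $\sqrt K\rho=16\delta_j$.

\emph{Step 1: the biases telescope.} For $1\le l\le K+1$, define
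\begin{align*}
G_l=\Big(\|\mu_l-\theta_{s_l}\|^2+(K-l+1)\rho^2+\sum_{l'<l}D_{l'}\Big)^{1/2}.
\end{align*}
For $l\le K$, put $h=(\|\mu_l-\theta_{s_l}\|^2+\rho^2-D_l)^{1/2}$ and $W=(K-l)\rho^2+\sum_{l'\le l}D_{l'}\ge0$. Then $G_l^2=h^2+W$, while \eqref{eq:center} gives $G_{l+1}^2\le(h+\Delta_l)^2+W$. Thus $G_{l+1}\le G_l+\Delta_l$. Under the hypothesis of the lemma, it follows that
\begin{align*}
\sum_{l=1}^KD_l\le G_{K+1}^2\le\big(\|p-\theta_s\|+\sqrt K\rho+\Delta\big)^2\le4K\rho^2 .
\end{align*}
Rounding moves each reading by at most $\sqrt d\,q/2=\delta_0/8$. By \eqref{eq:bias}, the readings actually used satisfy
\begin{align}\label{eq:avgbias}
\frac1K\sum_{l=1}^K\|o_l-\theta_{s_l}-\zeta_l\|\le2d\rho+\frac{\sqrt d\,\Delta}{K}+\frac{\delta_0}8\le\frac{\delta_j}4+\Delta .
\end{align}

\emph{Step 2: comparison with unbiased readings.} Now let $\theta_t^\circ=F_{s,t}(\theta_s)$ over the whole epoch. Let $u_l^\circ$ follow \eqref{eq:avg} with $\theta^\circ_{s_l}+\zeta_l$ in place of $o_l$, and set $N_j=\|u^\circ_{K+1}-\theta^\circ_{s+r}\|$. By nonexpansiveness,
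\begin{align*}
l\,\|u_{l+1}-u^\circ_{l+1}\|\le(l-1)\|u_l-u_l^\circ\|+\|o_l-\theta_{s_l}-\zeta_l\|+\Delta .
\end{align*}
Summing over $l$ and using \eqref{eq:avgbias} gives $\|z_j-u^\circ_{K+1}\|\le\delta_j/4+2\Delta$. Since $\|\theta^\circ_{s+r}-\theta_{s+r}\|\le\Delta$, the stated implication follows.

\emph{Step 3: the noise.} Condition on $p$, which depends only on earlier epochs and determines all the vectors $g_{k,t}$. The vectors $\zeta_l$ are then independent and centered. Each of their coordinates is sub-Gaussian with variance proxy $\bs^2/\tau$. The vectors $U_l=(l-1)(u_l^\circ-\theta^\circ_{s_l})$ satisfy
\begin{align*}
U_1=0,\qquad\|U_{l+1}\|\le\|U_l+\zeta_l\|,\qquad\|U_{K+1}\|=KN_j,
\end{align*}
and $U_l$ is independent of $\zeta_l$.

For $\eta>0$, let $\phi(x)=\cosh(\eta\|x\|)$. Its Hessian is at most $\eta^2\phi(x)I_d$, and $\phi(x+x')\le\phi(x)e^{\eta\|x'\|}$. Taylor's formula with integral remainder gives, for every fixed $x$,
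\begin{align*}
\E\phi(x+\zeta_l)\le\phi(x)\,\E\big[e^{\eta\|\zeta_l\|}-\eta\|\zeta_l\|\big]\le\phi(x)\,\E\cosh(2\eta\|\zeta_l\|).
\end{align*}
The last step uses $e^y-y\le2\cosh y-1\le\cosh2y$. Since $y\mapsto\cosh\sqrt y$ is convex,
\begin{align*}
\E\cosh(2\eta\|\zeta_l\|)\le\frac1d\sum_k\E\cosh\big(2\eta\sqrt d\,e_k^\top\zeta_l\big)\le\exp(2\eta^2d\bs^2/\tau).
\end{align*}
Iterating over $l$ and using $d\bs^2/\tau\le K\delta_0^2$, we get $\E\cosh(\eta KN_j)\le\exp(2\eta^2K^2\delta_0^2)$. Markov's inequality with $\eta=x/(4K\delta_0)$ gives the tail bound.\done

\pf{Lemma~\ref{lem:merge}}
For every $m$ we have $\|z_0'-z_m'\|\le3\sum_{j<m}\delta_j\le3\delta_m$. If $\delta_J<2\beta$, taking $m=J$ bounds the error by $\delta_J/2+\beta+3\delta_J\le8\beta$.

Otherwise, let $m$ be the least index with $m\ge k$ and $\delta_m\ge2\beta$. Then $\delta_m\le\max\{\delta_k,4\beta\}$. For all $j\ge m$ we have $\|z_j-\theta\|\le\delta_j$, so $\|z_j-z_{j+1}\|\le3\delta_j$ for $m\le j<J$. Downward induction gives $z'_m=z_m$, and the error is at most $4\delta_m$.\done

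\pf{Lemma~\ref{lem:epoch}}
Write $a=\|p-\theta_s\|$. Let $k$ be the least index with $16\delta_k\ge a+\Delta$, or $k=J$ if there is none. Then $\delta_k\le\max\{\delta_0,(a+\Delta)/8\}$.

Put $N^*=\max_{j<J}(N_j-\delta_j/4)_+$. By Lemma~\ref{lem:scale},
\begin{align*}
\|z_j-\theta_{s+r}\|\le\delta_j/2+3\Delta+N^*\qquad\text{for }k\le j<J.
\end{align*}
The same bound holds for $j=J$, because $z_J=0$ and $\delta_J\ge2B$. Lemma~\ref{lem:merge} now gives \eqref{eq:rec} with $Z=4\delta_0+16N^*$. Finally,
\begin{align*}
\Pr(N^*>x\delta_0)\le\sum_{j\ge0}2\exp\big(-(x+2^{j-2})^2/8\big)\lesssim e^{-x^2/8},
\end{align*}
which is the stated tail bound.\done

\pf{Theorem~\ref{thm:main}}
If $r>T$, the output is $0$ and $\|\theta_t\|^2\le T^2v\le r^2v$. So assume $r\le T$. At most $T/r$ epochs are processed, which gives the communication bound. By Lemma~\ref{lem:gossip}, clipping adds $\lesssim v+d\bs^2/r$ to the mean squared error, and we ignore it from now on.

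Let $a_m=\|p_m-\theta_{t_m}\|$, and let $\Delta_m$ be the drift of epoch $m$. By Cauchy--Schwarz, $\sum_m\Delta_m^2\le rC_T$. Lemma~\ref{lem:epoch} gives $a_{m+1}^2\le\frac12a_m^2+2(49\Delta_m+Z_m)^2$, and $a_0=0$. Therefore
\begin{align*}
\sum_m\E a_m^2\lesssim rC_T+\frac Tr\Big(\frac{d\bs^2}r+v\Big).
\end{align*}
By nonexpansiveness, $\|\te_t-\theta_t\|\le a_m+\Delta_m+\Delta_{m+1}$ throughout epoch $m+1$. In epoch $0$ the error is at most $\Delta_0$. Hence
\begin{align*}
\frac1T\sum_{t=1}^T\E\|\te_t-\theta_t\|^2\lesssim\frac rT\sum_m\big(\E a_m^2+\Delta_m^2\big)\lesssim\frac{d\bs^2}r+r^2v .
\end{align*}
Multiplying by $\lambda_{\max}$ proves \eqref{eq:main}. The tuned bound follows from $r_*\le r\le r_*+r_0$.\done

\pf{Theorem~\ref{thm:lower}}
Cut $\{1,\dots,T\}$ into $\lfloor T/r\rfloor\ge T/(2r)$ intervals of length $r$, and set $\theta_t=0$ on the remainder. In the $j$-th round of an interval, let
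\begin{align*}
\theta_t=h_j\,\varepsilon,\qquad h_j=\sqrt{v/(4d)}\,\min\{j,\,r+1-j\},
\end{align*}
where $\varepsilon\in\{\pm1\}^d$ is uniform and drawn independently for each interval. Every step has norm at most $\sqrt v$, so $C_T\le vT$.

Fix one sign and condition on all the others. In case (a), the two possible laws of all the data are Gaussian, and the squared distance between their means is $4n\sum_jh_j^2\le nr^3v/d\le\sigma^2$. Their total variation distance is therefore at most $1/2$. Since $(x-h_j)^2+(x+h_j)^2\ge2h_j^2$ for all $x$, every estimator of that coordinate in round $j$ has mean squared error at least $h_j^2/2$. Summing over coordinates and rounds, each interval costs each agent $\gtrsim r^3v$.

In case (b), at least $T/(4r)$ intervals contain no communication round. During such an interval, an agent's estimates depend on its signs only through that agent's own observations. The same computation applies with $n=1$.

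In both cases the regret averaged over the signs is $\gtrsim r^2v$, so some choice of signs attains this value.\done

\pf{Corollary~\ref{cor:exact}}
Subtract the trajectory of the given point, so that $f_t(0)=0$ and $\|\theta_t\|\le B$. Let $A_m=(\E\|p_m-\theta_{t_m}\|^2)^{1/2}$. Then $A_0\le B$, and Lemma~\ref{lem:epoch} gives
\begin{align*}
A_{m+1}\le\tfrac12A_m+O\Big(\sqrt{d\bs^2/(2^mr_0)}+B/T\Big).
\end{align*}
Hence $A_m\lesssim2^{-m}B+\sqrt{d\bs^2/(2^mr_0)}+B/T$. A time $t$ in epoch $m+1$ satisfies $t<2^{m+2}r_0$, and its root mean squared error is at most $A_m$. In epoch $0$ we have $t<r_0$, and the error is at most $B$. Together with Lemma~\ref{lem:gossip}, this proves the error bound.

There are $O(\log T)$ epochs. In each of them an agent contributes $dKJ$ numbers of $O(\log(nd\kappa T))$ bits.\done

\pf{Corollary~\ref{cor:adapt}}
Run copies $l=0,\dots,L$ of the probe filter with epoch lengths $R_l=2\cdot4^lr_0$, where $L$ is the first index with $R_L\ge T$. Copy $l$ communicates only in rounds that are odd multiples of $2^l$. These sets of rounds are disjoint, and every epoch of copy $l$ contains $2^lr_0$ of its rounds.

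At most $T$ epochs are processed in total. By Lemma~\ref{lem:epoch}, with probability at least $1-T^{-5}$ all of them have $Z\lesssim\delta_0\sqrt{\log T}$. On this event, unrolling \eqref{eq:rec} shows that the output of copy $l$ satisfies
\begin{align*}
\|\te_t^{(l)}-\theta_t\|\le\frac{\eta_l}2+\frac{AB}T+\beta_{l,t},\qquad\eta_l=A\sqrt{d\bs^2\log T/R_l},
\end{align*}
where $A$ is a universal constant and $\beta_{l,t}$ collects the drift terms. As in the proof of Theorem~\ref{thm:main}, $\sum_t\beta_{l,t}^2\lesssim R_l^2C_T$.

The radii $\eta_L,\dots,\eta_0$ double at each step. The agents announce $\mathrm{Merge}(\te_t^{(L)},\dots,\te_t^{(0)})$ with these radii. By Lemma~\ref{lem:merge}, for every $l$ the error is at most $4\eta_l+16AB/T+16\max_{l'\le l}\beta_{l',t}$. The time average of its square is
\begin{align*}
\lesssim\frac{d\bs^2\log T}{R_l}+\frac{R_l^2C_T}T+\frac{B^2}{T^2}.
\end{align*}
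Optimizing over $l$ gives the claim. The output lies in the convex hull of the outputs of the copies, so the exceptional events contribute no more than in Lemma~\ref{lem:gossip}.\done

\pf{Theorem~\ref{thm:hard}}
Let $M=T/2$.

\emph{The dynamics in (i).} For $d\ge A\log T$, normalized random sign vectors provide unit vectors $u_1,\dots,u_M$ with $|u_k^\top u_l|\le1/2$ for $k\ne l$. Define
\begin{align*}
h_k(x)=\mathrm{sgn}(u_k^\top x)\,\big(|u_k^\top x|-2\|x-u_ku_k^\top x\|\big)_+ .
\end{align*}
This function is $\sqrt5$-Lipschitz, and $h_k(au_k)=a$. It is nonzero only on the open double cone of half-angle $\arctan\frac12<30^\circ$ around $u_k$. These cones are disjoint.

Let $(\chi_{k,t})_t$ be the rows of an $M\times M$ Hadamard matrix, extended periodically in $t$. Set
\begin{align*}
f_t(x)=\sum_k\chi_{k,t}\chi_{k,t+1}h_k(x)u_k,\qquad\text{so that}\qquad F_{s,t}(x)=\sum_k\chi_{k,s}\chi_{k,t}h_k(x)u_k\quad(s<t).
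\end{align*}
A segment joining two different cones contains a point where $F_{s,t}$ vanishes. Hence every flow is $\sqrt5$-Lipschitz.

\emph{The fusion center.} In (i), every trajectory has the form $a\chi_{k,t}u_k$ for $t\ge1$, for some $k$ and some real $a$. In (ii), identifying $\R^2$ with $\mathbb C$, it has the form $a\omega^{kt}$, with $a$ complex and $\omega$ a primitive $M$-th root of unity. In both settings, the $M$ patterns are orthogonal over any $M$ consecutive rounds.

The center correlates $\bar y_t$ with each pattern over the last $M$ rounds, and keeps the coefficient of largest modulus. Its error is at most three times the largest of $M$ Gaussian noise terms, each of variance $O(\sigma^2/(nT))$. This gives the upper bound.

\emph{The lower bound.} Let $\epsilon^2=c\min\{M/(nQ),\,1/\log n\}$ for a small universal constant $c$, and let $a=\epsilon\sigma/\sqrt T$. Hypothesis $0$ is the zero trajectory. Hypothesis $k\in\{1,\dots,M\}$ is the $k$-th pattern with amplitude $a$.

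Let $X_{i,k}$ be the component of agent $i$'s data along the $k$-th pattern, normalized to have variance one. Under hypothesis $0$, these variables are independent standard Gaussians. Hypothesis $k$ has the likelihood ratio $\prod_i\exp(\epsilon X_{i,k}-\epsilon^2/2)$.

Replace each factor by $\psi(X_{i,k})$, where $\psi(x)$ is proportional to $\exp(\max\{-1,\min\{1,\epsilon x\}\})$ and has Gaussian mean one. Then $e^{-2}\le\psi\le e$, and $\psi$ is $e\epsilon$-Lipschitz. The old and new factors are proportional on $|x|\le1/\epsilon$. The replacement therefore changes the law of the data by $\lesssim ne^{-1/(8\epsilon^2)}$ in total variation, which is at most $1/10$ for small $c$.

We bound a Bayes risk, so we may assume that the protocol is deterministic. Let the designated agent append one bit that says whether its estimate has norm at least $a/2$. Call the resulting transcript $\Pi$. Each value of $\Pi$ corresponds to a product set of the agents' data. Under the modified hypothesis $k$, the transcript thus has the likelihood ratio $\prod_i\Lambda_{i,k}$, where $\Lambda_{i,k}=\E_0[\psi(X_{i,k})\mid\Pi]$.

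Let $\mathrm{KL}_k$ be the relative entropy of the law of $\Pi$ under hypothesis $0$ with respect to its law under the modified hypothesis $k$. Since $\E_0\Lambda_{i,k}=1$ and $\Lambda_{i,k}\ge e^{-2}$,
\begin{align*}
\mathrm{KL}_k=\sum_i\E_0\big[\Lambda_{i,k}-1-\log\Lambda_{i,k}\big]\lesssim\sum_i\E_0(\Lambda_{i,k}-1)^2 .
\end{align*}
The Gaussian transportation inequality \cite{Tal} implies that the means of an $L$-Lipschitz function under a law $\nu$ and under $\mathcal N(0,1)$ differ by at most $L\sqrt{2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))}$. Applied to the conditional law of $X_{i,k}$ given $\Pi$, it yields
\begin{align*}
\E_0(\Lambda_{i,k}-1)^2\lesssim\epsilon^2I(X_{i,k};\Pi),
\end{align*}
with mutual information computed under hypothesis $0$. By independence, $\sum_{i,k}I(X_{i,k};\Pi)$ is at most the entropy of $\Pi$, which is at most $nQ+1$. Hence
\begin{align*}
\frac1M\sum_k\mathrm{KL}_k\lesssim\frac{\epsilon^2nQ}M\le c .
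\end{align*}

By Pinsker's inequality, for small $c$ the laws of $\Pi$ under hypothesis $0$ and under the original hypothesis $k$ are within total variation $1/5$, on average over $k$. So the probability that the last bit is wrong under hypothesis $0$, plus its average probability of being wrong under the other hypotheses, is at least $4/5$. A wrong bit means an error of at least $a/2$. Some hypothesis therefore has mean squared error at least $a^2/10$, which is the stated bound.\done

\end{document}
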